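# Beyond Magnitudes: Discarding Fourier Phases Can Slow Periodic Darcy Solvers Exponentially

Claude

*Autonomous unpublished manuscript*

## Abstract

Purification turns the Jacobian of a neural operator into a preconditioner by keeping the magnitudes of its Fourier diagonal. We show that discarding phases can be exponentially costly. Our setting is the periodic linear Darcy problem with coefficient contrast $K$, discretized by finite differences on dyadic grids and solved in exact arithmetic.

For an explicit analytic coefficient, *every* positive Fourier multiplier needs $\Omega(\sqrt K\log(1/\varepsilon))$ Krylov iterations for a worst-case source on sufficiently fine grids. This covers every purified Jacobian, whatever the network or its training. For the same coefficient, alternating the signs of the fast Poisson solver gives convergence in four iterations in one dimension and $O(\log^3K+\log(1/\varepsilon))$ iterations in two.

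The gain extends to general coefficients in two dimensions. For log-coefficients in an $H^s$ ball of radius $R$, with $1<s<3/2$, the optimal worst-case count at fixed tolerance is $e^{\Theta(R)}$ for positive multipliers and $R^{\Theta(1/(s-1))}$ when phases are allowed. For Gaussian log-coefficients with covariance $\sigma^2(-\Delta+I)^{-2}$, suitable phases almost surely give $K^{o(1)}$ iterations as $\sigma\to\infty$.

## 1 Introduction

Diffusion through heterogeneous media is a standard test for both iterative solvers and neural operators. We consider the periodic Darcy problem

$$-\nabla\cdot(a\nabla u)=f\quad\text{on }\mathbb T^d,\qquad a=e^g,\qquad K=\frac{\max a}{\min a}. \tag{1}$$

Preconditioners that are diagonal in the Fourier basis are attractive here, because each application costs two FFTs. The classical choice is the fast Poisson solver (FPS), which needs $O(\sqrt K\log(2/\varepsilon))$ iterations on every grid.

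Anonymous (2027) proposes a learned alternative called *purification*. It takes the Fourier diagonal of the Jacobian of a trained Fourier neural operator and replaces each entry by its absolute value. Theorem 2.4 of that paper supports the second step: for a positive definite, Fourier-diagonal system, positive entries give the best worst-case first GMRES step among all preconditioners with the same diagonal magnitudes.

On the paper's Darcy benchmark, however, purification trails FPS, and the gap widens with the heterogeneity. Its discussion points to the discarded couplings between modes. Two other explanations are possible: the learned magnitudes may be poor, or the phases may matter. We therefore ask: *How fast can a Fourier-diagonal preconditioner be, with and without phases?*

Condition numbers cannot settle this question, since a multiplier might gather a widely spread spectrum into a few tight clusters. We construct a coefficient for which no positive multiplier can gain more than a constant factor in this way.

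Phases provide a different mechanism. A linear phase translates the grid, so successive iterations meet translated copies of $a$. Up to small and low-rank errors, these copies multiply, and their product can be nearly constant even when $K$ is huge.

### 1.1 Contributions

All results concern (1) on dyadic grids in exact arithmetic. Lower bounds are for worst-case sources on sufficiently fine grids.

- We give an analytic coefficient on which FPS is optimal, up to an absolute constant, among all positive multipliers (Theorem 2.2). A choice of signs reduces the count from order $\sqrt K$ to four in one dimension and to polylogarithmic in two (Corollary 3.1).
- In two dimensions, we show that a translated FPS is polynomially fast in the $H^s$ seminorm of $g$ for every $s>1$. No Fourier multiplier has such a guarantee at $s=1$, and we find the order at which the exponent blows up as $s\downarrow1$ (Theorem 3.2).
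- For the coefficient distribution used by Anonymous (2027), a translation almost surely gives $K^{o(1)}$ iterations at large amplitude. Purifying even the exact inverse needs order $\sqrt K$ or more (Theorem 3.3 and Lemma 2.1).

### 1.2 Related Work

**Laplacian preconditioning.** FPS preconditioning is classical (Concus & Golub, 1973). Its spectrum follows the values of $a$ (Nielsen et al., 2009; Gergelits et al., 2019), and Ladecký et al. (2025) document the resulting slowdown for smooth coefficients of high contrast. Their remedy, like that of Concus and Golub, is a scaling in physical space, which leaves the Fourier-diagonal class. We use such scalings only inside a proof. To our knowledge, no earlier mesh-independent bound within this class improves on $\sqrt K$ for general smooth log-coefficients.

**Circulant preconditioners.** The Fourier diagonal of a matrix is the optimal circulant approximation of Chan (1988). Pestana & Wathen (2015) use absolute values of circulants, together with a permutation that symmetrizes a Toeplitz system. Serra Capizzano & Tyrtyshnikov (2000) rule out proper spectral clustering for multilevel circulant-like preconditioners. Our lower bounds concern iteration counts directly and allow multipliers of arbitrary dynamic range.

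**Cauchy and Hankel structure.** Our main lower bound starts from a known duality: a weighted Cauchy matrix and its diagonal matrix of nodes exchange roles under diagonalization (Pushnitski & Treil, 2025; see also Beckermann & Townsend, 2017). Pushnitski & Sobolev (2023) show that the spectral bands of smooth positive periodic Hankel operators are not flat. Pastur & Pushnitski (2025) give an indefinite example with two flat bands, using sums of hyperbolic secants. The one-dimensional part of Corollary 3.1 is a finite counterpart of that example.

## 2 Method

We first define the iteration count. We then bound it below for positive multipliers and above for multipliers with a linear phase.

### 2.1 Fourier Multipliers and Iteration Counts

Let $d\in\{1,2\}$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Use the grid of spacing $h=1/N$, where $N\ge2$ is a power of two. For an edge with midpoint $x$ and endpoints $x^\pm$, put $(Du)(x)=(u(x^+)-u(x^-))/h$. Continuous functions act by multiplication at nodes or at midpoints. On grid functions of mean zero, define

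$$A=D^*aD,\qquad L=D^*D. \tag{2}$$

The normalized Fourier modes $e_\xi$ satisfy $Le_\xi=\lambda_\xi e_\xi$.

A *multiplier* is a real invertible operator with $Me_\xi=m_\xi e_\xi$ for $\xi\ne0$. It is *positive* if all $m_\xi>0$. FPS is the multiplier $L^{-1}$. The purification of a real matrix $J$ has $m_\xi=|\langle Je_\xi,e_\xi\rangle|$, so it is positive whenever it is invertible.

Let $\mathcal P_k$ be the set of real polynomials of degree at most $k$ with $p(0)=1$. For $0<\varepsilon\le1/2$, set

$$\Gamma_k(M)=\max_{\|u\|_A=1}\ \min_{p\in\mathcal P_k}\|p(MA)u\|_A,\qquad k_\varepsilon(M)=\min\{k:\Gamma_k(M)\le\varepsilon\}, \tag{3}$$

where $\|u\|_A^2=\langle Au,u\rangle$. After $k_\varepsilon$ steps, the Krylov space of every source contains a vector with relative energy error at most $\varepsilon$. "On fine grids" means for all $N$ beyond a threshold that depends on $a$ and $\varepsilon$, but not on $M$.

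Our upper bounds also hold for unrestarted Euclidean GMRES, with $\log(KN/\varepsilon)$ in place of $\log(1/\varepsilon)$. This is because the relevant norms are equivalent up to powers of $KN$. We also prove the lower bounds on $k_\varepsilon$ in Theorems 2.2 and 3.2 for the Euclidean residual.

As a baseline, consider a perfectly trained network, whose Jacobian is $A^{-1}$.

**Lemma 2.1.** *Let $a$ be continuous and positive. If $M$ is FPS or the purification of $A^{-1}$, then on fine grids*

$$k_\varepsilon(M)\ge\tfrac12(\sqrt K-1)\log(1/\varepsilon).$$

*Proof.* Given in Appendix A.1. The FPS case is essentially known (Gergelits et al., 2019).

### 2.2 A Lower Bound for Every Choice of Magnitudes

For $\sigma\ge20$, define the analytic laminate

$$a_\sigma(x)=\sum_{l\in\mathbb Z}\operatorname{sech}\big(\sigma(x_1+l)\big). \tag{4}$$

This is a rescaled Jacobi elliptic function $\operatorname{dn}$. Its contrast is $K\asymp e^{\sigma/2}$. Its logarithm is $\sigma$-Lipschitz, since $|\operatorname{sech}'|\le\operatorname{sech}$.

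**Theorem 2.2.** *Let $a=a_\sigma$ and $N\ge N_0(\sigma)$. Every positive multiplier satisfies*

$$\Gamma_k(M)\ge\exp\big(-23\,k\,e^{-\sigma/4}\big)\qquad\text{for all }k\le N^{1/4}. \tag{5}$$

*Consequently $k_\varepsilon(M)\ge c\sqrt K\log(1/\varepsilon)$ on fine grids, with an absolute constant $c>0$.*

*Proof.* Given in Appendix A.2.

The multiplier may depend arbitrarily on $a$, $N$ and $\varepsilon$. On this problem, no architecture, loss or amount of data lets purification beat FPS by more than a constant factor on fine grids.

### 2.3 Restoring Phases via Translation

For a grid vector $\alpha$, let $(S_\alpha u)(x)=u(x+\alpha)$ and define

$$M_\alpha=S_\alpha L^{-1},\qquad m_\xi=e^{2\pi i\xi\cdot\alpha}/\lambda_\xi. \tag{6}$$

This multiplier has the same magnitudes as FPS and is applied with the same two FFTs. Purifying it returns FPS.

**Theorem 2.3.** *Suppose $|g(x)-g(y)|\le R|x-y|^\beta$, with $R\ge1$ and $0<\beta\le1$. Let $q\le N$ be a power of two and $\alpha\in q^{-1}\mathbb Z^d$. Define*

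$$G(x)=\sum_{j=1}^q g(x+j\alpha),\qquad \omega=\max G-\min G.$$

*Then*

$$k_\varepsilon(M_\alpha)\le C_\beta\,q\,e^{\omega}\Big[q^4R\,(qRe^\omega)^{2/\beta}+\log(1/\varepsilon)\Big]. \tag{7}$$

*Proof.* Given in Appendix A.3.

The contrast of $a$ can be exponential in $R$, but the only exponential in (7) is the contrast $e^\omega$ of the product of its translates. Since $G/q$ is a rank-one lattice rule for $\int g$ (Sloan & Joe, 1994), choosing a good phase becomes a quadrature problem.

## 3 Examples

We apply these results to the laminate, to worst-case Sobolev fields, and to Gaussian fields.

### 3.1 Laminates: Signs Suffice

The product $a_\sigma(x_1)a_\sigma(x_1+\frac12)$ is constant, so a half-period translation gives $\omega=0$.

**Corollary 3.1.** *Let $a=a_\sigma$ and $m_\xi=(-1)^{\xi_1}/\lambda_\xi$. On every grid,*

$$\Gamma_4(M)=0\quad(d=1),\qquad k_\varepsilon(M)\le C\big(\log^3K+\log(1/\varepsilon)\big)\quad(d=2).$$

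*Proof.* Given in Appendix A.4.

Thus a symmetric indefinite multiplier is exponentially faster than every positive one, although the system is positive definite. This is consistent with the optimality theorem of Anonymous (2027), which concerns one step on a Fourier-diagonal system. It shows that the theorem has no analogue, even up to constants, for iteration counts with variable coefficients.

### 3.2 Sobolev Fields: The Regularity Threshold

Write $|g|_s^2=\sum_\xi|\xi|^{2s}|\hat g(\xi)|^2$.

**Theorem 3.2.** *Let $d=2$, $1<s<3/2$ and $R\ge R_0(s)$.*

*(i) For every $g$ with $|g|_s\le R$ and every grid, some translation satisfies*

$$k_\varepsilon(M_\alpha)\le C_s\big(R^{23/(s-1)}+R^{3/(s-1)}\log(1/\varepsilon)\big).$$

*(ii) For some analytic $g$ with $|g|_s\le R$, every multiplier satisfies $k_\varepsilon(M)\ge c_sR^{1/(s-1)}\log(1/\varepsilon)$ on fine grids. At the endpoint $s=1$, the same statement holds with the lower bound $e^{cR^2}\log(1/\varepsilon)$.*

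*(iii) For some analytic $g$ with $|g|_s\le R$, every positive multiplier satisfies $k_\varepsilon(M)\ge e^{c_sR}\log(1/\varepsilon)$ on fine grids.*

*Proof.* Given in Appendix A.5.

Part (i) also covers smoother fields, because $|g|_s$ increases with $s$. Sobolev embedding gives $K\le e^{C_sR}$, so FPS matches (iii) up to the constant in the exponent. Table 1 summarizes the result.

**Table 1:** Iterations of the best multiplier for the worst $g$ with $|g|_s\le R$, on fine two-dimensional grids at fixed tolerance, as $R\to\infty$.

| Multipliers | $s=1$ | $1<s<3/2$ |
|---|---|---|
| Positive | at least $e^{cR^2}$ | $e^{\Theta_s(R)}$ |
| Arbitrary phases | at least $e^{cR^2}$ | $R^{\Theta(1/(s-1))}$ |

### 3.3 Darcy2D: Gaussian Log-Permeability

The Darcy benchmark of Anonymous (2027) draws $g$ from $\mathrm{GRF}(0,\sigma^2(-\Delta+I)^{-2})$ with zero spatial mean. These fields just fail to lie in $H^1$, so Theorem 3.2 does not apply. We instead search many lattices for one on which $G$ is unusually flat.

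**Theorem 3.3.** *Let $g_1\sim\mathrm{GRF}(0,(-\Delta+I)^{-2})$ on $\mathbb T^2$ have zero spatial mean, and let $a=e^{\sigma g_1}$. Almost surely, for all sufficiently large $\sigma$ and every grid, some translation satisfies*

$$k_\varepsilon(M_\alpha)\le\exp\big(C(\sigma\log\sigma)^{2/3}\big)\log(1/\varepsilon).$$

*Since $\log K=\sigma(\max g_1-\min g_1)$, the bound is $K^{o(1)}\log(1/\varepsilon)$.*

*Proof.* Given in Appendix A.6.

## 4 Conclusion and Discussion

For periodic Darcy problems, better magnitudes cannot remove the worst-case $\sqrt K$ barrier, even when $\log a$ has Lipschitz constant $O(\log K)$. Phases can remove it without retaining any coupling between modes. In two dimensions they give polynomial complexity on $H^s$ balls exactly when $s>1$.

These results describe the limits of a class of preconditioners. They do not establish a practical advantage over multigrid or spatial scaling: the exponents are large, the translation depends on $a$, and we have not analyzed rounding errors or restarts. The benchmark of Anonymous (2027) is also nonlinear and has Dirichlet conditions, so Theorem 3.3 shares only its coefficient distribution. Whether a network can learn useful phases remains open. Prediction accuracy alone does not call for them, since the Fourier diagonal of $A^{-1}$ is already positive.

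## A Proofs

Constants $c,C$ are absolute unless subscripted. Put $U=DL^{-1/2}$ and

$$T=L^{-1/2}AL^{-1/2}=U^*aU.$$

Since $U$ is an isometry, $\min a\le T\le\max a$.

Let $\Gamma_k'$ be defined as in (3), with the residual norm $\|Au\|_2$ replacing $\|u\|_A$. Applying one polynomial after another gives

$$\Gamma_{km}\le\Gamma_k^m,\qquad \Gamma'_{km}\le(\Gamma'_k)^m. \tag{8}$$

For positive $M$, the operator $MA$ is self-adjoint in the $A$ inner product. In that case (Greenbaum, 1979),

$$\Gamma_k(M)=\min_{p\in\mathcal P_k}\ \max_{\mu\in\operatorname{spec}(MA)}|p(\mu)|. \tag{9}$$

### A.1 Proof of Lemma 2.1

Assume $K>1$. If $\mathcal X_l$ is the set of midpoints of edges in direction $l$, then

$$\langle Ae_\eta,e_\xi\rangle=\frac4{h^2}\sum_{l=1}^d\sin(\pi h\xi_l)\sin(\pi h\eta_l)\;h^d\sum_{x\in\mathcal X_l}a(x)e^{2\pi i(\eta-\xi)\cdot x}. \tag{10}$$

Let $\xi_*=(N/2,\dots,N/2)$. Identify each nonconstant mode $e_{\xi_*+j}$, $j\in(-N/2,N/2]^d$, with $e^{2\pi ij\cdot x}\in L^2(\mathbb T^d)$, and extend operators by zero. By (10), the $(j,j')$ entries of both $A/\|L\|$ and $T$ tend to $\hat a(j-j')$ as $N\to\infty$.

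If $a$ is a trigonometric polynomial, these matrices are banded, so $T$ converges strongly to multiplication by $a$. Uniform approximation extends this to continuous $a$. The inverses are uniformly bounded, so $T^{-1}\to1/a$ strongly as well.

For FPS, $LM=I$. For the purified inverse, $LM$ is the Fourier diagonal of $T^{-1}$, which converges strongly to $(\int1/a)I$. In either case $MA$ is similar to the self-adjoint matrix $(LM)^{1/2}T(LM)^{1/2}$, which converges strongly to $ta$ for a constant $t>0$.

Approximate eigenvectors of this limit show that every point of $[t\min a,t\max a]$ is a limit of eigenvalues of $MA$. Take eigenvalues converging to the $k+1$ Chebyshev extremal points of that interval. Then (9) gives

$$\liminf_{N\to\infty}\Gamma_k(M)\ge\Big(\frac{\sqrt K-1}{\sqrt K+1}\Big)^k\ge e^{-2k/(\sqrt K-1)}.\qquad\square$$

### A.2 Proof of Theorem 2.2

We first show that residual polynomials decay slowly on any set carrying a measure of small energy. The proof uses an energy-decay argument of Saint-Venant type (Toupin, 1965).

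**Lemma A.1.** *Let $E\subset(0,\infty)$ be a finite union of nondegenerate compact intervals. Suppose some probability measure $\nu$ on $E$ has energy*

$$\iint\log\Big|\frac{x+x'}{x-x'}\Big|\,d\nu(x)\,d\nu(x')\le\tau'\le1.$$

*Then every $p\in\mathcal P_k$ satisfies $\max_E|p|\ge\exp(-22k\,e^{-\pi^2/(4\tau')})$.*

*Proof.* We use two standard facts (Saff & Totik, 1997).

First, there is an energy-minimizing probability measure on $E$, the Green equilibrium measure for the right half-plane. Replace $\nu$ by it and call its energy $\ell\le\tau'$. Its potential $\int\log|(x+z)/(x-z)|\,d\nu(x)$ is continuous, equals $\ell$ on $E$, and lies in $(0,\ell)$ elsewhere in that half-plane.

Second, let $\gamma$ be the Green function of $\mathbb C\setminus E$ with pole at infinity. It vanishes on $E$, and equals a constant plus $\int\log|z-x|\,d\nu_0(x)$ for a probability measure $\nu_0$ on $E$. The Bernstein–Walsh inequality states that $|p(0)|\le e^{k\gamma(0)}\max_E|p|$. It therefore suffices to bound $\gamma(0)$.

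**A slit rectangle.** For $\operatorname{Im}z>0$, define

$$\zeta(z)=\int\log\frac{x+z}{x-z}\,d\nu(x)=y+it.$$

In the first quadrant, $\zeta'(z)=\int2x(x^2-z^2)^{-1}d\nu$ has positive imaginary part. The quadrant is convex, so $\zeta$ is injective there. Moreover $y>0$ there, $\zeta(-\bar z)=-\overline{\zeta(z)}$, and $t$ increases along the imaginary axis. Hence $\zeta$ is injective on the upper half-plane.

The map extends continuously to the boundary, with $\zeta(\infty)=i\pi$ and $t=\pi\nu((0,|z|))$ for real $z$. Tracing the boundary shows that the image is the rectangle $|y|<\ell$, $0<t<\pi$, with finitely many horizontal slits removed. The set $E$ maps onto the right side. The bounded gaps of $E$ and $-E$ map onto the slits, which do not reach $y=0$.

**Energy growth.** Put $\phi=\gamma\circ\zeta^{-1}$, and let $I(t)$ be its Dirichlet integral below height $t$. On the real axis, $\gamma$ vanishes on $E$ and its normal derivative vanishes off $E$. The square-root singularities at the endpoints of $E$ contribute no boundary terms.

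At each height without a slit, apply Green's identity and then the Poincaré inequality for functions with $\phi(\ell,t)=0$:

$$I(t)=\int_{-\ell}^{\ell}\phi\,\phi_t\,dy\le\frac{4\ell}{\pi}\|\phi_y\|_2\|\phi_t\|_2\le\frac{2\ell}{\pi}I'(t).$$

Since $I$ is locally absolutely continuous,

$$I(\ell)\le e^{-\pi(\pi-2\ell)/(2\ell)}\,I(\pi-\ell). \tag{11}$$

**The two ends.** The integral formula for $\gamma$ shows that $\gamma\ge\gamma(0)$ on the imaginary axis. Thus $\phi(0,t)\ge\gamma(0)$, which gives $I'(t)\ge\gamma(0)^2/\ell$ and $I(\ell)\ge\gamma(0)^2$.

Let $b$ be the supremum of $\phi$ below height $\pi-\ell$. The flux of $\gamma$ through each regular level set is $2\pi$. Hence $\min(\gamma,b)$ has Dirichlet integral $\pi b$ over the upper half-plane, and $I(\pi-\ell)\le\pi b$.

The preimage of a slit-free cross-section, together with its complex conjugate, is a closed curve enclosing the preimage of everything below it. As $\gamma$ is subharmonic, $\phi$ reaches $b$ on every such section above height $\pi-\ell$. These sections have length $2\ell$, and $\phi$ vanishes at their right ends. Therefore $\pi b\ge\ell\cdot b^2/(2\ell)$, so $b\le2\pi$.

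Substituting into (11) gives $\gamma(0)^2\le2\pi^2e^{\pi}e^{-\pi^2/(2\ell)}$. Finally, $\sqrt2\,\pi e^{\pi/2}<22$. $\square$

*Proof of the theorem.* Functions of $x_1$ alone are invariant under $A$ and $M$, so we may take $d=1$. Put $\tau=\pi^2/\sigma<1/2$ and $n=N-1$. Asymptotic notation below refers to $N\to\infty$ at fixed $\sigma$, uniformly in $M$ and $k\le N^{1/4}$.

The Fourier coefficients of (4) are $(\pi/\sigma)\operatorname{sech}(\tau j)$. Rescale $a$ to remove the factor $\pi/\sigma$. By (10), $MA$ is similar to $QTQ$, where $Q$ is positive diagonal and

$$T_{\xi\eta}=\sum_{l\in\mathbb Z}(-1)^l\operatorname{sech}\big(\tau(\xi-\eta+lN)\big),\qquad1\le\xi,\eta\le n.$$

Let $T_0$ be the $l=0$ term. It is a Toeplitz matrix with symbol $a$, so it is positive definite.

**Eigenvalue repulsion.** Put $X=QT_0Q$ and $Y=\operatorname{diag}(y_\xi)$, with $y_\xi=e^{2\tau\xi}$. Since $(T_0)_{\xi\eta}=2\sqrt{y_\xi y_\eta}/(y_\xi+y_\eta)$, we have $XY+YX=vv^\top$ for a real vector $v$.

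Pass to an orthonormal eigenbasis of $X$, with eigenvalues $\mu_i>0$. In this basis $Y_{ij}=v_iv_j/(\mu_i+\mu_j)$. Invertibility of $Y$ forces the $v_i$ to be nonzero and the $\mu_i$ to be distinct. Cauchy's determinant formula gives

$$\prod_{j\ne i}\Big(\frac{\mu_i+\mu_j}{\mu_i-\mu_j}\Big)^2=Y_{ii}(Y^{-1})_{ii}\le\|Y\|\|Y^{-1}\|\le e^{2\tau n}.$$

With $t_i=\log\mu_i$ and $\mathcal V(t)=\log\coth(|t|/2)>0$, this reads

$$\sum_{j\ne i}\mathcal V(t_i-t_j)\le\tau n\qquad\text{for every }i. \tag{12}$$

The right side does not depend on $Q$.

Set $\rho=\exp(-N^{1/3})$. By (12), an interval of length $2\rho$ contains at most $1+\tau n/\mathcal V(2\rho)=O(N^{2/3})$ of the $t_i$.

**Removing aliasing.** For $l\ne0$, the integer $\xi-\eta+lN$ has the sign of $l$ and modulus at least two. Expand these terms of $T$ using

$$\operatorname{sech}u=2\sum_{m\ge0}(-1)^me^{-(2m+1)|u|}.$$

For each $m$, the sum over $l>0$ is a rank-one matrix, and the sum over $l<0$ is its transpose. Keeping $m<r=\lceil\sqrt N\rceil$ gives a symmetric matrix $F$ with

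$$\operatorname{rank}F\le2r,\qquad\|T-T_0-F\|=O(Ne^{-4\tau r}).$$

Since $T\ge\min a$, we have $e^{-\rho}T\le T_0+F\le e^\rho T$ for large $N$. Congruence by $Q$ preserves these inequalities. The log-eigenvalues of $X+QFQ$ are therefore within $\rho$ of those of $MA$. By interlacing, an interval whose points are all farther than $\rho$ from $\log\operatorname{spec}(MA)$ contains at most $4r$ of the $t_i$.

**A measure of small energy.** Suppose $p\in\mathcal P_k$ satisfies $|p|<\delta<1$ on $\operatorname{spec}(MA)$. Let $E$ be the union of the nondegenerate components of $\{x>0:|p(x)|\le\delta\}$. It consists of at most $k$ compact intervals and contains the spectrum.

Call $i$ *good* if $[t_i-\rho,t_i+\rho]\subset\log E$. Any other $t_i$ is within $\rho$ of one of at most $2k$ endpoints, or lies deeper than $\rho$ inside one of at most $k+1$ gaps. So only $O(kN^{2/3}+kr)=o(n)$ indices are not good.

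In logarithmic coordinates, let $\nu$ be the average, over good $i$, of the uniform distributions on $[t_i-\rho^2,t_i+\rho^2]$. The function $\mathcal V(t)+\log|t|$ is Lipschitz. Hence, for independent $u,u'$ uniform on $[-\rho^2,\rho^2]$,

$$\mathbb E\,\mathcal V(t+u-u')\le\begin{cases}\mathcal V(t)+C\rho,&|t|\ge\rho,\\ \mathcal V(t)+C,&0<|t|<\rho,\\ C\log(1/\rho),&t=0.\end{cases}$$

To check this, use $|u-u'|\le2\rho^2$ when $|t|\ge4\rho^2$. Otherwise use that $u-u'$ has density at most $1/(2\rho^2)$.

Only $O(nN^{2/3})$ pairs fall under the middle case. By (12), the energy of $\nu$ is at most

$$\frac{\tau n^2+O(\rho n^2+nN^{2/3}+nN^{1/3})}{(n-o(n))^2}=\tau+o(1).$$

Since $\pi^2/(4\tau)=\sigma/4$, Lemma A.1 gives $\delta\ge\exp(-23ke^{-\sigma/4})$ for $N\ge N_0(\sigma)$. Together with (9), this proves (5).

**Euclidean residuals.** Norm equivalence gives $\Gamma'_j\ge\Gamma_j/(C\sqrt KN)$. For fixed $k$, apply (5) at degree $km$ with $m=\lceil\log^2N\rceil$. Then (8) gives $\Gamma_k'\ge(1-o(1))\exp(-23ke^{-\sigma/4})$. $\square$

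### A.3 Proof of Theorem 2.3

Rescaling $a$ does not change $k_\varepsilon$, so assume $\max G=0$. Then $\min g\le0\le\max g$, and hence $\|g\|_\infty\le R$.

In this subsection we extend $A$ and $L$ to all grid functions by adding the projector $\Pi$ onto constants. Mean-zero functions remain invariant, and now $U^*U=I-\Pi$. We write $[\eta,r]$ for a sum of a matrix of norm at most $C\eta$ and a matrix of rank at most $Cr$.

For a real continuous function $w$, define $D_w$ by $De^w=e^w(D+D_w)$. Explicitly,

$$(D_wu)(x)=h^{-1}\sum_\pm\pm\big(e^{w(x^\pm)-w(x)}-1\big)u(x^\pm).$$

Call $w$ *$(\eta,r)$-regular* if each of $D_{\pm w}L^{-1/2}$ has at most $r$ singular values above $\eta$.

For $\eta\le1$, an $H$-Lipschitz function is $(\eta,r)$-regular with

$$r=C(1+H/\eta)^2. \tag{13}$$

Indeed, if $hH>1$, the dimension is less than $H^2$. Otherwise $\|D_{\pm w}\|\le CH$. Since $\lambda_\xi\ge c(1+|\xi|^2)$ for $\xi\in(-N/2,N/2]^d$, the restriction of $D_{\pm w}L^{-1/2}$ to the modes $|\xi|>CH/\eta$ has norm at most $\eta$.

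**Lemma A.2.** *Let $w,w'$ be $(\eta,r)$-regular, with $r\ge1$ and $\eta$ below a small absolute constant. Let $a'>0$ satisfy $b:=a'e^{w-w'}\le3$. Then*

$$L^{1/2}e^wL^{-1}(D^*a'D+\Pi)e^{-w'}L^{-1/2}=U^*bU+[\eta,r].$$

*Proof.* The identity $e^wD^*a'De^{-w'}=(D+D_w)^*b(D+D_{-w'})$ gives

$$L^{-1/2}e^w(D^*a'D+\Pi)e^{-w'}L^{-1/2}=U^*bU+[\eta,r]. \tag{14}$$

Taking $a'=1$ and $w'=w$ shows that $L^{-1/2}e^wLe^{-w}L^{-1/2}=I+[\eta,r]$. Its inverse has the same form, because $(I+Z+F)^{-1}-(I+Z)^{-1}$ has rank at most $\operatorname{rank}F$. Multiply (14) on the left by this inverse. $\square$

The next lemma removes the low-rank term by clearing the poles of the resolvent, in the manner of Nevanlinna (1996).

**Lemma A.3.** *Let $B=I-Z+F$, where $Z,F$ are real, $\|Z\|\le1-\gamma$, $\operatorname{rank}F\le r$ and $\|B^{\pm1}\|\le e^\ell$. Assume $r,\ell\ge1$ and $e^{-\ell}/2\le\gamma\le1/2$. Then $\|p(B)\|\le\varepsilon$ for some $p\in\mathcal P_m$ with $m\le C\gamma^{-1}(r\ell+\log(1/\varepsilon))$.*

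*Proof.* For $|z|\le1+\gamma/2$, we have $\|(I-zZ)^{-1}\|\le2/\gamma$. The matrix $F_z=z(I-zZ)^{-1}F$ has rank at most $r$ and norm at most $e^{C\ell}$. Define the analytic functions

$$\Delta(z)=\det(I+F_z),\qquad\Psi(z)=\operatorname{adj}(I+F_z)\,(I-zZ)^{-1}.$$

The norm of an adjugate is the product of all singular values except the smallest. At most $r$ singular values of $I+F_z$ exceed one, so $\|\Psi(z)\|\le e^{Cr\ell}$.

Near zero, $\Psi(z)=\Delta(z)(I-z(I-B))^{-1}$. Its $j$th Taylor coefficient $\Psi_j$ is therefore a real polynomial in $B$ of degree at most $j$. Cauchy's estimate gives $\|\Psi_j\|\le e^{Cr\ell}(1+\gamma/2)^{-j}$.

Moreover $B\Psi(1)=\Delta(1)I$, and $|\Delta(1)|^{-1}=|\det(I-B^{-1}F)|\le e^{Cr\ell}$. Thus

$$p(B):=I-\Delta(1)^{-1}B\sum_{j<m}\Psi_j=\Delta(1)^{-1}B\sum_{j\ge m}\Psi_j$$

defines $p\in\mathcal P_m$ with $\|p(B)\|\le e^{Cr\ell}(1+\gamma/2)^{-m}$. $\square$

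*Proof of the theorem.* Put $\eta=c_0e^{-\omega}/q$, with $c_0$ a small absolute constant. Let $\tilde g$ be a smooth mollification of $g$ at radius $\delta=(\eta/R)^{1/\beta}$. Then $\|g-\tilde g\|_\infty\le\eta$, and $\tilde g$ is $C\eta/\delta$-Lipschitz. Define

$$w_0=w_q=0,\qquad w_j=\sum_{i=1}^j\tilde g(\cdot+i\alpha)\quad(0<j<q).$$

These functions are $H$-Lipschitz with $H=Cq\eta/\delta$. By (13), they are $(\eta,r)$-regular with $r=C_\beta q^2(qRe^\omega)^{2/\beta}$.

The matrix $A_j=S_\alpha^jAS_\alpha^{-j}$ has coefficient $a(\cdot+j\alpha)$. Since $S_\alpha^q=I$ and $S_\alpha$ commutes with $L$,

$$B:=L^{1/2}(M_\alpha A)^qL^{-1/2}=\prod_{j=1}^q\Big(L^{1/2}e^{w_{j-1}}L^{-1}A_je^{-w_j}L^{-1/2}\Big),$$

with $j$ increasing from left to right.

Apply Lemma A.2 to each factor. For $j<q$, we have $b=e^{(g-\tilde g)(\cdot+j\alpha)}=1+O(\eta)$, so the factor is $I+[\eta,r]$. For $j=q$, we have $b=e^G+O(q\eta)$. Since $q\eta\le c_0$, multiplying the factors gives

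$$B=U^*e^GU+\Pi+[q\eta,qr].$$

The symmetric matrix $U^*e^GU+\Pi$ has spectrum in $[e^{-\omega},1]$. For small $c_0$, it follows that $B=I-Z+F$ with $\|Z\|\le1-e^{-\omega}/2$ and $\operatorname{rank}F\le Cqr$.

Also $B=(S_\alpha(U^*aU+\Pi))^q$, so $\|B^{\pm1}\|\le e^{qR}$. Apply Lemma A.3 with $\ell=qR\ge\omega$. Passing to the energy norm costs a factor $\sqrt K\le e^{R/2}$, and each power of $B$ costs $q$ iterations. Hence

$$k_\varepsilon(M_\alpha)\le Cqe^\omega\big(q^2Rr+\log(1/\varepsilon)\big). \tag{15}$$

Substituting $r$ proves (7). The bound (15) holds for any $r\ge1$ for which all the $w_j$ are $(\eta,r)$-regular. $\square$

### A.4 Proof of Corollary 3.1

As a function of a complex variable, $a=a_\sigma$ is even and $1$-periodic, and it changes sign under $z\mapsto z+i\pi/\sigma$. Modulo $\mathbb Z+(i\pi/\sigma)\mathbb Z$, its only pole is the simple pole $z_0=i\pi/(2\sigma)$. The symmetries give

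$$a(z_0+\tfrac12)=a(-z_0+\tfrac12)=-a(z_0+\tfrac12),$$

so $a(z_0+\frac12)=0$. Thus $a(z)a(z+\frac12)$ is entire and doubly periodic, and it equals a constant $c_\sigma$.

For $d=2$, apply Theorem 2.3 with $\alpha=(\frac12,0)$, $q=2$, $\omega=0$, $\beta=1$ and $R=\sigma\asymp\log K$.

For $d=1$, the projector $P=UU^*$ onto mean-zero edge vectors has corank one. The operator $(MA)^2$ is similar to

$$U^*a(\cdot+\tfrac12)\,P\,aU=c_\sigma I+F,\qquad\operatorname{rank}F\le1.$$

This invertible matrix has a minimal polynomial of degree at most two, with nonzero constant term. Hence $\Gamma_4(M)=0$. $\square$

### A.5 Proof of Theorem 3.2

**Part (i): choosing the translation.** Let $q$ be a large power of two and $\alpha=(1,z)/q$, with $z$ uniform in $\mathbb Z/q\mathbb Z$. Then

$$G(x)=q\sum_{\xi\in\Lambda_z}\hat g(\xi)e^{2\pi i\xi\cdot x},\qquad\Lambda_z=\{\xi\in\mathbb Z^2:\xi_1+z\xi_2\equiv0\bmod q\}. \tag{16}$$

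For $\xi\ne0$, let $v(\xi)$ be the largest power of two dividing both coordinates. The congruence has $\gcd(\xi_2,q)$ solutions $z$ if that number divides $\xi_1$, and none otherwise. So $\Pr(\xi\in\Lambda_z)\le v(\xi)/q$.

Counting multiples of each power of two gives, for $\rho\ge1$,

$$\sum_{0<|\xi|\le\rho}v(\xi)\le C\rho^2,\qquad\sum_{0<|\xi|\le\rho}v(\xi)^2\le C\rho^2\log(2\rho).$$

Take $\rho=c\sqrt q$. By the first bound, with probability at least $2/3$ the lattice $\Lambda_z$ has no nonzero point of length at most $\rho$. By Cauchy–Schwarz and dyadic summation of the second,

$$\mathbb E\Big[q\sum_{\xi\in\Lambda_z,\,|\xi|>\rho}|\hat g(\xi)|\Big]\le R\Big(\sum_{|\xi|>\rho}\frac{v(\xi)^2}{|\xi|^{2s}}\Big)^{1/2}\le C_sR\rho^{1-s}\sqrt{\log(2\rho)}.$$

Markov's inequality now gives a $z$ with $\omega\le C_sRq^{-(s-1)/3}$. Choose $q\asymp_sR^{3/(s-1)}$ so that $\omega\le1$.

If $N<q$, FPS terminates within $q^2$ steps, which proves (i) with $\alpha=0$. Assume from now on that $N\ge q$.

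**Part (i): counting iterations.** Sobolev embedding bounds both the $(s-1)$-Hölder seminorm of $g$ and $\|\nabla g\|_{L^p}$ by $C_sR$, where $p=2/(2-s)>2$. We follow Appendix A.3 with $\beta=s-1$ and $\eta\asymp1/q$, but improve the rank bound (13).

Each $w=\pm w_j$ satisfies $\|\nabla w\|_{L^p}\le C_sqR$. Morrey's inequality bounds its oscillation on a grid cell by $C_sh^{1-2/p}\|\nabla w\|_{L^p(\text{cell})}$. Summing squares and using Hölder's inequality gives

$$\mathcal E:=\sum_{x,\pm}|w(x^\pm)-w(x)|^2\le C_sq^2R^2.$$

Set to zero the rows of $D_w$ in which an increment exceeds one in modulus. There are at most $\mathcal E$ such rows. The resulting matrix $D'$ satisfies $\|D'\|\le CH$. It also satisfies $\|D'e_\xi\|^2\le C\mathcal E$, because the entries of $e_\xi$ have modulus $h$.

On the modes $|\xi|>CH/\eta$, the matrix $D'L^{-1/2}$ has norm at most $\eta/2$. On the other modes, its squared Frobenius norm is at most $C\mathcal E\log(2+H/\eta)$. Since $H/\eta$ is polynomial in $qR$, we may take

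$$r=C_sq^4R^2\log(qR).$$

Now (15) gives $k_\varepsilon\le C_s(q^7R^3\log(qR)+q\log(1/\varepsilon))$. This proves (i), because $4\le2/(s-1)$.

**Part (ii).** We use a bandwidth argument like that of Nesterov (2004), applied in frequency space. For $0<\theta\le1$, let

$$a(x)=\theta^2+\sin^2\pi x_1+\sin^2\pi x_2.$$

Take the real source $f=e_{\xi_*}$ from Appendix A.1. For every multiplier, the $k$th Krylov space lies in the span of the modes $e_{\xi_*+j}$ with $|j|_\infty\le k-1$.

Minimizing the Euclidean residual over this span is a least-squares problem of fixed size. By (10), its normalized matrix converges to one of full column rank. Its value therefore tends to $\min_\phi\|1-a\phi\|_{L^2}$, over trigonometric polynomials $\phi$ of degree at most $k-1$ in each variable.

The coefficient vanishes at the complex point $(iy,0)$ with $\sinh\pi y=\theta$. There $1-a\phi=1$. Since $\pi y\le\theta$, applying Cauchy–Schwarz to the $(2k+1)^2$ Fourier coefficients of $1-a\phi$ gives

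$$1\le(2k+1)e^{2k\theta}\|1-a\phi\|_{L^2}.$$

Because $f$ is a top eigenvector of $L$, the relative energy error is at least $K^{-1/2}$ times the relative residual. Hence

$$\liminf_{N\to\infty}\ \inf_M\ \min(\Gamma_k,\Gamma_k')\ge K^{-1/2}(2k+1)^{-1}e^{-2k\theta}.$$

Apply this at degree $km$, use (8), and let $m\to\infty$. The right side improves to $e^{-2k\theta}$. So every multiplier has $k_\varepsilon\ge\log(1/\varepsilon)/(2\theta)$ on fine grids, in either norm.

It remains to bound the seminorm of $g=\log a$. On $[-\frac12,\frac12]^2$, we have $|\nabla^jg|\le C(\theta+|x|)^{-j}$ for $j=1,2$. Thus $|g|_1^2\le C\log(2/\theta)$. For $s>1$, Sobolev embedding with $p=2/(3-s)$ gives

$$|g|_s\le C_s\|\nabla^2g\|_{L^p}\le C_s\theta^{1-s}.$$

In each case, choose $\theta$ so that the bound on the seminorm equals $R$. This proves (ii).

**Part (iii).** Let $g=\log a_\sigma$. By Appendix A.4, $g'=a_\sigma'/a_\sigma$ is elliptic, and $a_\sigma$ has one simple pole per period cell of $g'$. The residues of $g'$ sum to zero, so $a_\sigma$ also has exactly one zero in the cell. Hence $g'$ has order two and takes each value at most twice on $[0,1)$.

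Since $|g'|\le\sigma$ there, $\|g''\|_{L^1}\le4\sigma$. Therefore $|\hat g(\xi_1,0)|\le\sigma/\xi_1^2$, and $|g|_s\le C_s\sigma$ for $s<3/2$. Apply Theorem 2.2 with $\sigma=R/C_s$. $\square$

### A.6 Proof of Theorem 3.3

Write

$$g_1(x)=\sum_{\xi\ne0}\frac{Z_\xi\,e^{2\pi i\xi\cdot x}}{1+4\pi^2|\xi|^2},$$

where the $Z_\xi$ are standard complex Gaussians, independent except that $Z_{-\xi}=\overline{Z_\xi}$.

**A tail estimate.** Consider any real Gaussian Fourier series of this kind whose deterministic weights are at most $|m|^{-2}$ at frequency $m$. For $t\ge2$, the block $t<|m|\le2t$ has pointwise variance $O(t^{-2})$. By Bernstein's inequality, its sup norm is at most twice its maximum modulus on a net of $O(t^2)$ points. Its expected sup norm is therefore $O(\sqrt{\log t}/t)$.

Summing blocks shows that any symmetric part of the series supported in $|m|>\rho\ge2$ has

$$\mathbb E\|\cdot\|_\infty\le C\sqrt{\log\rho}/\rho. \tag{17}$$

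The same block bounds remain summable after multiplication by $\sqrt t$. Hence $g_1$ is almost surely $\frac12$-Hölder.

**Many independent trials.** Let $b$ be a large power of two, $q=b^2$ and $J=\lfloor b^{1/4}\rfloor$. For $0\le j<J$, take $z=b+j$ in (16). The columns of

$$V_j=\begin{pmatrix}b+j&j^2\\-1&b-j\end{pmatrix}$$

lie in $\Lambda_{b+j}$. Their determinant equals the index $b^2$ of that lattice, so they form a basis. Moreover $\|V_j-bI\|\le j^2+1\le b/2$.

The orbit sum of $g_1$ is thus

$$G_j(x)=\sum_{m\ne0}c_{j,m}Z_{V_jm}\,e^{2\pi im\cdot V_j^\top x},\qquad0<c_{j,m}\le|m|^{-2},$$

and (17) applies in the variable $V_j^\top x$.

If $\xi\ne0$ lies in two of these lattices, then $(j-j')\xi_2\equiv0\bmod b^2$. Both coordinates of $\xi$ are then divisible by a power of two that is at least $b^2/J$, so $|\xi|\ge b^{7/4}$. On the other hand, $|V_jm|\le\frac32b^{3/2}$ for $|m|\le\sqrt b$. The truncations of the $G_j$ to $|m|\le\sqrt b$ therefore use disjoint Gaussian variables and are independent.

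**One trial succeeds.** Put $\rho=c\sqrt{\log b/\log\log b}$. Fix $j$ and consider the event that $|Z_{V_jm}|\le\rho^{-2}$ for all $0<|m|\le\rho$. Its probability is at least $\exp(-C\rho^2\log\rho)$, which is at least $b^{-1/8}$ if $c$ is small. On this event, these modes contribute at most $C/\rho$ to $\|G_j\|_\infty$.

Independently, by (17), the modes $\rho<|m|\le\sqrt b$ contribute at most $C\sqrt{\log\rho}/\rho$ with probability at least $1/2$. The probability that no $j$ satisfies both conditions is at most $\exp(-Jb^{-1/8}/2)$.

By (17), Markov's inequality and a union bound, the modes $|m|>\sqrt b$ contribute at most $b^{-1/8}$ for every $j$, except with probability $Cb^{-1/8}\sqrt{\log b}$.

Both failure probabilities are summable over powers of two. By the Borel–Cantelli lemma, almost surely every sufficiently large $b$ admits a $j$ with

$$\|G_j\|_\infty\le C\,\frac{\log\log b}{\sqrt{\log b}}.$$

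**Balancing the costs.** For $g=\sigma g_1$, choose $b$ with $\log b\asymp(\sigma\log\sigma)^{2/3}$. Then both $\omega$ and $\log q$ are $O((\sigma\log\sigma)^{2/3})$.

If $N\ge q$, apply Theorem 2.3 with $\beta=\frac12$ and $R=O(\sigma)$. The random constant in $R$ is absorbed once $\sigma$ is large. If $N<q$, FPS terminates within $q^2$ steps. Either case gives the stated bound. $\square$
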